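# Majority-Vote Pruning Overshoots Its Schedule (Purge-Vote-Merge)

Claude

*Autonomous unpublished manuscript*

## Abstract

In progressive federated sparsification, each client prunes its model to a scheduled size, and the server permanently removes the weights that most clients discard. Even when every client obeys the schedule, the vote can remove too many weights. We ask how slowly one must prune to prevent this. For $N$ clients per round and $T\le \exp(N^{1/4})$ rounds, we show that the worst-case overshoot over all populations of client rankings is a fraction

$$\Theta\!\left(\frac{1}{\log R\,\log\log R}\right),\qquad R=16+\frac{T}{\sqrt N},$$

of the network. Reaching a tolerance $\delta$ therefore takes $\sqrt N\exp\big(\Theta(1/(\delta\log(1/\delta)))\big)$ rounds. The upper bound allows arbitrary correlations between weights and rests on a dimension-free inequality for rare majorities. The lower bound holds for local gradient descent on quadratic losses, where server-side pruning finds an optimal mask with high probability.

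## 1 Introduction

Federated learning [1] trains a shared model on data that stays with the clients, and magnitude pruning [2] makes that model cheaper to transmit and deploy. Stripelis, Gupta, Ver Steeg and Ambite [3] combine the two in *FedSparsify*, which raises sparsity gradually and never restores a pruned weight. In *FedSparsify-Global*, the server prunes the averaged model. In *FedSparsify-Local*, the clients prune and the server merges their masks by majority vote.

Only the first variant controls the size of the result. If three clients discard $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, each has discarded two weights, but the vote removes three. We call this excess *overshoot*. Without regrowth, the extra weights are lost for good.

Gradual pruning looks like a remedy, since each round asks for only an $O(1/T)$ fraction of the network. However, when clients disagree, nothing is removed and their ballots keep growing. The backlog can then be released in a single round.

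We determine how much gradual pruning helps. In the worst case, it gains only a constant factor until $T$ exceeds $\sqrt N$. After that, overshoot vanishes for every population of rankings, but at a rate barely better than logarithmic. We prove matching upper and lower bounds, including the $\log\log$ factor. We also show that the slow rate comes from correlations between weights.

## 2 Background and Related Work

**Model Pruning for Federated Training.** FedSparsify takes its polynomial schedule from Zhu and Gupta [4]. Its convergence theorem [3] contains the norm of the weights removed in each round. The authors relate this term to the scheduled step for the Global variant and caution that the relation may fail for the Local variant. They do not analyze the size of the voted mask.

FedMap [5] and SparsyFed [6] discuss the opposite problem, in which merging different masks makes the model too dense. Ozfatura et al. [7] vote on gradient masks, while MPFL [8] and CoMask [9] vote on weight masks. These three methods can fix the mask size by selecting coordinates by vote count. We know of no earlier overshoot rate for the majority threshold.

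**Majority Voting under Constraints.** Overshoot is an instance of the doctrinal paradox, in which issue-by-issue majorities violate a constraint that every voter satisfies. List [10] studied its probability. The closest result to ours is by Liu and Xia [11]. For a fixed agenda and a fixed family of vote distributions, they show that this probability is $0$, $e^{-\Theta(N)}$, $\Theta(N^{-1/2})$ or $\Theta(1)$.

Pruning requires more. We bound the *size* of the violation, uniformly in the number of issues and the ballot distribution. The bound is relative to the expected number of accepted issues, however small that number is, so it can be summed over an adaptive sequence of votes.

## 3 The Voted Mask: Purge-Vote-Merge

**Pruning Schedule.** The network has $d$ weights. A nondecreasing schedule $s_t$ with $s_0=0$ allows $\kappa_t=d-\lfloor ds_t\rfloor$ weights after round $t$. The *cubic schedule* used in [3], with rounds counted from the start of pruning, is

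$$s_t=S_T\big(1-(1-t/T)^3\big).$$

**Majority Voting.** Let $A_t$ be the set of active weights before round $t$, with $A_1=[d]$. After $S$ local steps with learning rate $\eta$, each of $N$ clients nominates its

$$b_t=(|A_t|-\kappa_t)_+$$

active weights of smallest magnitude. We call this set its *ballot*. The server removes the set $D_t$ of weights that appear on more than $N/2$ ballots. On $A_{t+1}=A_t\setminus D_t$, it averages the locally trained weights, as in Algorithm 1 of [3].

Counting votes gives $|A_{t+1}|\le2\kappa_t$. We study the irreversible error in the other direction,

$$\mathsf{Over}=\max_{t\le T}\,(\kappa_t-|A_{t+1}|)_+=\max_{t\le T}\,(|D_t|-b_t)_+ .$$

The two expressions agree because a round that starts below its budget prunes nothing.

**Clients.** Let $q_{t,i}$ be the probability, given the past, that a client nominates weight $i$ in round $t$. Set $q_{0,i}=0$.

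*Assumption 1.* Given the past, the $N$ ballots of a round are independent and identically distributed.

*Assumption 2.* The churn is at most $\Delta$, meaning that $\sum_{i\in A_t}(q_{t,i}-q_{t-1,i})_+\le\Delta$ for every $t$.

Assumption 1 covers clients sampled with replacement from a heterogeneous population. It also covers full participation with fresh IID data. Some condition like Assumption 2 is needed, since otherwise clients could accumulate a backlog and then abruptly concentrate their votes.

**Ranking Populations.** Our main example is a fixed distribution over rankings of $[d]$. In each round, every participant draws a ranking independently and nominates its lowest active weights. This describes fixed importance scores, and also local training to convergence on separable strongly convex losses.

For any one ranking, the active weights that it kept in round $t-1$ form a top segment of $A_t$ of size at most $\kappa_{t-1}$. It nominates at most $\kappa_{t-1}-\kappa_t$ of them in round $t$. Averaging over rankings gives Assumption 2 with

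$$\Delta=\max_t(\kappa_{t-1}-\kappa_t).\tag{1}$$

## 4 Overshoot Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2,*

$$\mathbb E\,\mathsf{Over}\le\frac{Cd}{\log R\,\log\log R}\qquad\text{whenever}\quad 16\le R\le\min\Big\{\frac{d}{\Delta\sqrt N},\,e^{N^{1/4}}\Big\}.$$

Appendix A gives the proof. Few weights can be close to a majority at any time, because such weights are soon removed and the churn replaces them slowly. For the other weights, a majority is a rare event. We show that rare majorities exceed the ballot size by only a small fraction of what they remove. Each weight is removed at most once, so these errors can be summed over all rounds.

The next theorem shows that actual training attains this rate.

**Theorem 2.** *Fix $S_T\in(0,1)$, $\eta\in(0,1]$ and $S\ge1$. There are constants $c,C,N_0>0$ for which the following holds. Let $N\ge N_0$, $d\ge N$, $1\le T\le e^{N^{1/4}}$ and $R=16+T/\sqrt N$, and use the cubic schedule.*

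*There is a population of losses $f_k(w)=\frac12\|w-\theta_k\|^2$ with $\|\theta_k\|_\infty\le C$ that has the two properties below. Clients are sampled independently, training starts at the minimizer of $f=\mathbb Ef_k$, and $f_*$ denotes the minimum of $f$ over $\kappa_T$-sparse vectors.*

1. *With probability at least $c$, FedSparsify-Local ends with both*
$$\kappa_T-|A_{T+1}|\ge\frac{cd}{\log R\,\log\log R}\quad\text{and}\quad f(w^{(T+1)})-f_*\ge\frac{cd}{\log R\,\log\log R}.$$
2. *FedSparsify-Global satisfies $\mathbb Ef(w^{(T+1)})-f_*\le Cd/N$.*

Appendix B gives the proof. Slightly more than half of the clients want to remove the same block of weights, but each spares a different short arc of it. Their ballots grow for many rounds without effect. When the first weight of the block falls, the whole block falls with constant probability.

**Corollary 3.** *Fix $S_T\in(0,1)$ and use the cubic schedule. For $N\ge N_0$, $T\le e^{N^{1/4}}$ and $d\ge\max\{N,T\}$,*

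$$\sup_{\text{ranking populations}}\mathbb E\,\mathsf{Over}=\Theta\!\left(\frac{d}{\log R\,\log\log R}\right),\qquad R=16+\frac T{\sqrt N}.$$

*The same holds for the final deficit $(\kappa_T-|A_{T+1}|)_+$.*

*Proof.* By (1), $\Delta\le4d/T$. If $T/(4\sqrt N)\ge16$, apply Theorem 1 with this value of $R$. Otherwise use $\mathsf{Over}\le d$. For the lower bound, take $\eta=1$ in Theorem 2. Each local model then equals $\theta_k$ on the active set, so the clients form a ranking population. ∎

Overshoot is much smaller when the weights fluctuate independently.

**Proposition 4.** *Fix $N$, $T$ and a schedule with $s_T<1$. Divide the weights into finitely many classes of fixed proportions. Suppose local magnitudes are independent across weights, clients and rounds. Within a class, let them share a tail function that is continuous, strictly decreasing on $[0,\infty)$, and equal to $1$ at zero. As $d\to\infty$, $\mathsf{Over}/d$ converges in probability to a limit that is at most*

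$$(1+o_N(1))\sqrt{N/\log N}\;\max_t(s_t-s_{t-1}).$$

Appendix C gives the proof.

## 5 Comparison of Pruning Schemes

The table summarizes the results for the cubic schedule.

| Scheme | Overshoot as a fraction of $d$ |
|---|---|
| Global, or keeping the $\kappa_t$ most-supported weights | $0$ |
| Local, independent weights, $d\to\infty$ | $O\big(\sqrt{N/\log N}\,/\,T\big)$ |
| Local, worst ranking population | $\Theta\big(1/(\log R\log\log R)\big)$ |

**Number of Rounds.** In the range of Corollary 3, worst-case overshoot is $o(d)$ exactly when $T/\sqrt N\to\infty$. Larger cohorts thus need slower schedules. For small $\delta$ and sufficiently large $N$, the number of rounds needed to guarantee expected overshoot at most $\delta d$ is

$$\sqrt N\exp\Big(\Theta\Big(\frac1{\delta\log(1/\delta)}\Big)\Big).$$

**Local versus Global.** Theorem 2 gives an instance on which the advantage of the Global variant, observed empirically in [3], is provable. It also confirms the caution there about the pruning term. In our construction, one round removes a constant fraction of the norm of the model, however small the scheduled step is.

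This failure does not need heterogeneous clients. With $S=1$, the vector $\theta_k$ can be read as a fresh data point. The instance is then IID stochastic gradient descent with full participation. Any $\eta<1/(4\sqrt2)$ meets the learning-rate condition of [3].

**Scope.** Our constants are not optimized, so the bounds make no numerical prediction for ten clients. The hard population depends on $N$ and $T$. Theorem 1 applies to any architecture and optimizer in terms of its churn, but we bound the churn only for ranking populations.

## 6 Conclusion

We determined, up to constant factors, how far majority voting can push a progressively pruned model below its scheduled size. Slower pruning does reduce the error, but a small tolerance costs nearly exponentially many rounds. When the final size matters, the server should enforce it directly, for example by selecting weights by vote count [7–9]. It remains open to bound the churn of deep networks and to find the rate for $T>e^{N^{1/4}}$.

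## Appendix A: Proof of Theorem 1

The constants $c,C>0$ may change from line to line. In this appendix they are absolute. We use four standard facts.

- **Bernstein [12].** Consider a sum of independent variables, each within $1$ of its mean, with total variance $V$. It exceeds its mean by $x$ with probability at most $\exp(-x^2/(2V+2x/3))$.
- **McDiarmid [12].** Let $F$ depend on at most $N$ independent variables, each of which can change it by at most $\beta$. Then $\Pr(F\le\mathbb EF-x)\le\exp(-2x^2/(N\beta^2))$.
- **Berry–Esseen.** After standardization, the distribution function of a binomial variable with variance $\sigma^2$ is within $C/\sigma$ of the normal one.
- **DKW [13].** The empirical distribution function of $n$ independent samples deviates from the true one by more than $x$ with probability at most $2e^{-2nx^2}$.

**Lemma A.1 (Rare majorities).** *There are absolute constants $z_0,C$ such that the following holds for $z_0\le z\le N^{1/8}$. Let $V_1,\dots,V_N$ be IID random subsets of a finite set. Suppose that $|V_1|\le b$ and that $q_i:=\Pr(i\in V_1)\le\frac12-z/\sqrt N$ for all $i$. Then the set $D$ of elements lying in more than $N/2$ of the subsets satisfies*

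$$\mathbb E(|D|-b)_+\le\frac{C}{z^2\log z}\,\mathbb E|D|.$$

*Proof.* We may assume $b\ge1$ and discard elements with $q_i=0$. Put

$$\ell=\log z,\qquad\varepsilon=\frac1{z^2\ell},\qquad\gamma=\frac{\ell^2}{z^2}.$$

Let $r_i=\#\{k:i\in V_k\}-N/2$ be the margin of $i$, so that $D=\{i:r_i>0\}$.

**Step 1: Winning margins are small.** Above $N/2$, consecutive probabilities of $\mathrm{Bin}(N,q_i)$ have ratio at most $q_i/(1-q_i)\le e^{-4z/\sqrt N}$. Hence

$$\Pr(r_i>x\mid i\in D)\le e^{-4z(x-1)/\sqrt N}.\tag{2}$$

This gives $\mathbb E[r_i^2\mid i\in D]\le CN/z^2$. Therefore

$$Q:=\frac1{N\ell}\sum_{j\in D}r_j^2\qquad\text{satisfies}\qquad\mathbb EQ\le C\varepsilon\,\mathbb E|D|.\tag{3}$$

**Step 2: Reduction to one winner.** For a given $i$, define

$$\gamma_j=\Pr(j\notin V_1\mid i\in V_1),\qquad B=\{j:\gamma_j\le\gamma\}.$$

The set $B$ depends on $i$ but is not random. Since $(1-\gamma)|B|\le b$, we have $|B|\le2b$. Call $i\in D$ *regular* if

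- (a) $\#\{j\in D\setminus B:q_j\le q_i\}\le\varepsilon b$, and
- (b) $|D\cap B|\le b+2\varepsilon b+2048\,Q$.

Steps 3 and 4 will show that

$$\Pr(i\text{ is irregular}\mid i\in D)\le C\varepsilon.\tag{4}$$

To see that this suffices, let $Y$ be the number of irregular winners. If a regular winner exists, choose one with the largest $q_i$. Every winner $j$ is then irregular or has $q_j\le q_i$, so

$$|D|-b\le Y+3\varepsilon b+2048\,Q.$$

This also holds when no winner is regular. When the left side is positive, $b<|D|$. Hence $(|D|-b)_+\le Y+3\varepsilon|D|+2048\,Q$, and the lemma follows from (3) and (4).

To prove (4), fix $i$ and condition on the set $I$ of clients that nominate it, where $n=|I|>N/2$. The ballots remain independent.

**Step 3: Condition (a).** By (2), we may assume $r_i\le\gamma z\sqrt N/2$. The excluded sets $I$ have conditional probability at most $Ce^{-2\ell^2}\le C\varepsilon$.

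Take $j\notin B$ with $q_j\le q_i$, and let $\beta_j=\Pr(j\in V_1\mid i\notin V_1)$. Then $(1-q_i)\beta_j\le q_i\gamma_j$. The variable $r_j-r_i$ is a difference of independent binomials,

$$\mathrm{Bin}(N-n,\beta_j)-\mathrm{Bin}(n,\gamma_j).$$

Its variance is at most $N\gamma_j$, and its mean is at most

$$-\frac N2\,\gamma_j\,\frac{1-2q_i}{1-q_i}\le-\gamma_jz\sqrt N.$$

For $j$ to win, this difference must exceed its mean by $\gamma_jz\sqrt N/2$. By Bernstein's inequality, that has probability at most $e^{-3\gamma_jz^2/32}\le e^{-\ell^2/11}$.

The conditional mean vote counts sum to at most $Nb$, so at most $4b$ of them are $N/4$ or more. An element with mean count $\nu<N/4$ wins with probability at most $16\nu/N^2$, by Chebyshev's inequality. Since $N\ge z^8$, the count in (a) has expectation at most

$$4be^{-\ell^2/11}+16b/N\le C\varepsilon^2b.$$

By Markov's inequality, (a) fails with probability at most $C\varepsilon$.

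**Step 4: Condition (b).** Let $u=|B|-b$. If $u\le2\varepsilon b$, then (b) holds, so assume $u>2\varepsilon b$. Every ballot omits at least $u$ elements of $B$.

Call a client $k\in I$ *light* if $|B\setminus V_k|\le4\gamma b$. Since $\mathbb E|B\setminus V_k|\le2\gamma b$, each client in $I$ is light with probability at least $1/2$. So, except with probability $e^{-cN}$, there are $n'\ge N/8$ light clients. Condition on which clients are light and on all other ballots. The light ballots are then IID.

For $j\in B$, let $g_j$ be the probability that a light ballot omits $j$. Then $g_j\le2\gamma$ and $\sum_{j\in B}g_j\ge u$. Consequently $B'=\{j\in B:g_j\ge\varepsilon/2\}$ satisfies

$$\sum_{j\in B'}g_j\ge u-\varepsilon b\ge u/2.$$

For $j\in B'$, write $r_j=\mu_j-\sigma_jZ_j$. Here $\mu_j$ is the conditional mean of $r_j$, $Z_j$ is a standardized $\mathrm{Bin}(n',g_j)$ variable, and $\sigma_j^2=n'g_j(1-g_j)\ge Ng_j/16$.

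Fix a subset $B''\subseteq B'$ and a 1-Lipschitz function $\phi$, and let

$$F=\sum_{j\in B''}g_j\phi(Z_j).$$

Replacing one light ballot alters at most $8\gamma b$ terms, each by at most $g_j/\sigma_j\le6\sqrt{\gamma/N}$. McDiarmid's inequality gives

$$\Pr\big(F\le\mathbb EF-uz^{-1/2}\big)\le\exp\Big(-\frac{cu^2}{z\gamma^3b^2}\Big)\le e^{-cz/\ell^8}\le C\varepsilon.\tag{5}$$

Set $\lambda=\sqrt\ell/2$ and split $B'$ according to whether $\mu_j\ge\lambda\sigma_j$. One of the two parts has $\sum g_j\ge u/4$. Take it as $B''$.

*Case 1: $\mu_j\ge\lambda\sigma_j$ on $B''$.* Let $\phi$ equal $1$ below $2$, equal $0$ above $3$, and be linear in between. Chebyshev's inequality gives $\mathbb E\phi(Z_j)\ge3/4$. Outside the event in (5), it follows that $F\ge u/8$.

If $\phi(Z_j)>0$, then $r_j\ge(\lambda-3)\sigma_j\ge\lambda\sigma_j/2$. Hence $j\in D$ and $r_j^2/(N\ell)\ge g_j/256$. It follows that $Q\ge F/256\ge u/2048$. Since $|D\cap B|\le b+u$, condition (b) holds.

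*Case 2: $\mu_j<\lambda\sigma_j$ on $B''$.* Let $\phi$ equal $0$ below $\lambda$, equal $1$ above $\lambda+1$, and be linear in between. By Berry–Esseen,

$$\mathbb E\phi(Z_j)\ge z^{-1/8-o(1)}-\frac{C}{\sqrt{N\varepsilon}}\ge z^{-1/4}.$$

Outside the event in (5), it follows that $F\ge uz^{-1/4}/8$. If $\phi(Z_j)>0$, then $r_j<0$. Therefore

$$|B\setminus D|\ge\frac F{2\gamma}\ge\frac{uz^{7/4}}{16\ell^2}\ge u,$$

and $|D\cap B|\le b$. This proves (4) and the lemma. ∎

**Proof of Theorem 1.** We may assume that $R$ is large, and then so is $N$. For $1\le z\le N^{1/8}$ and $q=\frac12-2z/\sqrt N$, comparison with a fair binomial on $(N/2,\,N/2+\sqrt N]$ gives

$$\Pr(\mathrm{Bin}(N,q)>N/2)\ge c\,\big(4q(1-q)\big)^{N/2}\Big(\frac q{1-q}\Big)^{\sqrt N}\ge e^{-Cz^2}.$$

Take $z=c_1\sqrt{\log R}$, with $c_1\le1$ small enough that this probability is at least $R^{-1/4}$. Define

$$H_t=\{i\in A_t:q_{t,i}>\tfrac12-z/\sqrt N\}.$$

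Then

$$\mathsf{Over}\le\max_t|H_t|+\sum_t\big(|D_t\setminus H_t|-b_t\big)_+.\tag{6}$$

Conditionally on the past, apply Lemma A.1 to the ballots with $H_t$ deleted. Since $\sum_t|D_t|\le d$, the sum in (6) has expectation at most $Cd/(z^2\log z)$.

It remains to bound $\max_t|H_t|$. Call an active weight *exposed* in round $t$ if $q_{t,i}\ge\frac12-2z/\sqrt N$, and let $n=\lceil\sqrt R\rceil$. Each exposure removes the weight with probability at least $R^{-1/4}$. So the expected number of weights that are ever exposed more than $n$ times is at most $de^{-R^{1/4}}$.

Any other weight in $H_t$ was unexposed in one of the previous $n$ rounds, where round $0$ counts as unexposed. Its nomination probability has since risen by at least $z/\sqrt N$. By Assumption 2, for every $t$ there are at most $n\Delta\sqrt N/z\le2d/\sqrt R$ such weights. Thus

$$\mathbb E\max_t|H_t|\le de^{-R^{1/4}}+2d/\sqrt R,$$

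and (6) gives the theorem. ∎

## Appendix B: Proof of Theorem 2

Let $a=(1-\eta)^S<1$, and set

$$z=K\sqrt{\log R},\qquad\ell=\log z,\qquad\varepsilon=\frac1{z^2\ell},\qquad\omega=\frac{\sqrt N}z,\qquad\pi=\frac1{2(1-\varepsilon)}.$$

We choose $K$ large first and $N_0$ afterwards. Until Step 5, constants may depend on $a$ and $S_T$ but not on $K$. Since $z\le2KN^{1/8}$, we have $z/\sqrt N=o(\varepsilon)$ and $\ell=o(\omega)$.

**Step 1: The population.** Let $m=\lfloor\min\{S_T,1-S_T\}\,d/3\rfloor$ and $u=\lceil\varepsilon m/4\rceil\le\varepsilon m/2$. Choose disjoint sets of weights $J,X,X_1,X_2$ with

$$|J|=d-\kappa_T-m+u,\qquad|X|=|X_1|=|X_2|=m.$$

Identify $X$ with $m$ equally spaced points on a circle of length one. Each client draws a *home block*. This is $X$ with probability $\pi$, and each of $X_1,X_2$ with probability $(1-\pi)/2\le1/4$. The client then forms a vector $v$ as follows.

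- On $J$, the entries are distinct numbers in $(0,1)$, the same for all clients.
- Outside $J$ and the home block, the entries equal $8$.
- If the home block is $X_1$ or $X_2$, the entries there equal $2$.
- If the home block is $X$, the client draws a uniform point $U$ on the circle. At clockwise distance $\rho\in[0,1)$ from $U$, the entry is $2+h(\rho)$, where
$$h(\rho)=\rho+(\rho-1+3\varepsilon)_+/\varepsilon\in[0,4).$$

Put $\bar v=\mathbb Ev$ and $\theta=(v-a\bar v)/(1-a)$. Then $f(w)=\frac12\|w-\bar v\|^2+\text{const}$. On active coordinates, the global model in round $t$ is $\bar v+e_t$, and the local model of client $k$ is $v_{t,k}+ae_t$, where

$$e_1=0,\qquad e_{t+1}=ae_t+\frac1N\sum_k(v_{t,k}-\bar v).$$

We use this recursion to define $e_t$ on all coordinates, whether pruned or not. It vanishes on $J$.

The vector $v$ can be generated from one uniform variable on $[0,1]$, with every coordinate a function of total variation at most $C$. Integration by parts bounds $\|\frac1N\sum_k(v_{t,k}-\bar v)\|_\infty$ by $C$ times the deviation in the DKW inequality. The triangle inequality for sub-Gaussian norms then gives

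$$\Pr\big(\|e_t\|_\infty>x/\sqrt N\big)\le2e^{-cx^2}.\tag{7}$$

**Step 2: The ballots.** Suppose that $\|e_t\|_\infty\le1/8$ and that nothing outside $J$ has been pruned. Then every client ranks $J$ lowest, in a common order, and its home block next.

Let $g_t=(\kappa_t-\kappa_T+u)/m$, so that $d-\kappa_t=|J|+(1-g_t)m$. If $g_t\ge1$, all clients nominate the same subset of $J$. If $g_t<1$, each client nominates what remains of $J$ and all but $g_tm$ weights of its home block.

Define

$$y_t=\sqrt N\big(\tfrac12-\pi(1-g_t)\big)=\pi\sqrt N\,(g_t-\varepsilon).$$

This sequence is nonincreasing, and $y_T\le-\varepsilon\sqrt N/4\le-1$. Let $t^*\ge1$ be the first round with $y_t\le-1$. Call a round *early* if $g_t<1$ and $y_t\ge z$. Call it *late* if $y_t<z$ and $t\le t^*$. Late rounds have $g_t\le2\varepsilon$.

For every $y\ge-1$,

$$\#\{t:y_t\in[y,y+1]\}\le CR/\varepsilon.\tag{8}$$

Indeed, these rounds have $\kappa_t-\kappa_T\ge\varepsilon m/4$, so the cubic schedule has slope at least $c\varepsilon/T$ between them. Their budgets differ by at most $2m/\sqrt N$, and rounding is negligible because $d\ge N$.

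Let $n_t\sim\mathrm{Bin}(N,\pi)$ count the clients with home block $X$. The *discrepancy* of an arc $I$ is the absolute difference between $n_t|I|$ and the number of their points $U$ in $I$. Let $W_t$ be its supremum over all arcs, and $W'_t$ its supremum over arcs of length at most $3\varepsilon$. These variables depend only on the sample of round $t$.

If $e_t=0$, a client with home block $X$ spares exactly the points with $\rho\ge1-g_t$. In general, every score and the cutoff move by at most $\|e_t\|_\infty$. So the client spares all points with $\rho>1-g_t+\xi_t$ and none with $\rho<1-g_t-\xi_t$, where $\xi_t=2\|e_t\|_\infty$. In late rounds we may take $\xi_t=2\varepsilon\|e_t\|_\infty$, because $h'\ge1/\varepsilon$ on $(1-3\varepsilon,1)$. Hence every $x\in X$ satisfies

$$\big|\text{votes}(x)-(1-g_t)n_t\big|\le\begin{cases}W_t+2N\|e_t\|_\infty&\text{in early rounds},\\ W'_t+2\varepsilon N\|e_t\|_\infty&\text{in late rounds}.\end{cases}\tag{9}$$

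**Step 3: Exceptional events.** Call the run *bad* if any of the following occurs.

- Some $t\le T+1$ has $\|e_t\|_\infty>1/8$, or in some round $X_1$ or $X_2$ is the home block of a majority.
- In some early round, one of $n_t-N\pi$, $W_t$ and $2N\|e_t\|_\infty$ exceeds $y_t\sqrt N/4$.
- In some late round, $\|e_t\|_\infty>z/\sqrt N$.

By (7), (8), DKW and binomial concentration,

$$\Pr(\text{bad})\le CTe^{-cN}+\frac{CzR}{\varepsilon}\,e^{-cz^2}.\tag{10}$$

Since $R=e^{z^2/K^2}$, this can be made arbitrarily small by the choice of $K$ and $N_0$.

Suppose the run is not bad. Then nothing outside $J\cup X$ is pruned while $X$ is intact. By (9), no weight of $X$ is pruned in an early round. In late rounds, $2\varepsilon N\|e_t\|_\infty\le2\omega/\ell\le\omega$. For late rounds, define

$$E_t^\pm=\big\{(1-g_t)n_t\pm(W'_t+\omega)>N/2\big\}.$$

While $X$ is intact, none of it is pruned outside $E_t^+$, and all of it is pruned on $E_t^-\subseteq E_t^+$.

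**Step 4: The two events have comparable probabilities.** We claim that, for an absolute constant $c_0>0$ and every late round,

$$\Pr(E_t^-)\ge c_0\Pr(E_t^+).\tag{11}$$

Choose $O(1/\varepsilon)$ arcs of length $6\varepsilon$ so that every arc of length at most $3\varepsilon$ lies in one of them. Apply Bernstein's inequality to the number of points in each chosen arc. Then apply DKW inside that arc, conditionally on this number. This gives

$$\Pr(W'_t\ge x\mid n_t)\le\frac C\varepsilon\exp\Big(-\frac{cx^2}{N\varepsilon+x}\Big).$$

We have $N\varepsilon=\omega^2/\ell$, $\omega\ge\ell$ and $1/\varepsilon\le e^{3\ell}$. So, for an absolute integer $j_0$,

$$p_j:=\max_n\Pr(W'_t\ge j\omega\mid n_t=n)\le e^{-cj\ell}\qquad\text{for all }j\ge j_0.\tag{12}$$

Next, let $G(x)=\Pr((1-g_t)n_t>N/2+x)$. For integers $0\le r\le N\pi+4z\sqrt N$,

$$\frac{\Pr(n_t=r+1)}{\Pr(n_t=r)}=\frac{(N-r)\pi}{(r+1)(1-\pi)}\ge1-\frac C\omega.$$

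For $r\le N\pi+3z\sqrt N$, summing $\lfloor\omega\rfloor$ consecutive terms gives $\Pr(n_t\ge r)\ge c\omega\Pr(n_t=r)$. Hence

$$\Pr(n_t\ge r+1)\ge(1-C/\omega)\Pr(n_t\ge r).$$

If $x\le(j_0+1)\omega$, the threshold on $n_t$ in $G(x)$ lies in this range, because $y_t<z$. Iterating $O(\omega)$ times gives an absolute constant $C_1$ with

$$G(x-\omega)\le e^{C_1}G(x)\qquad\text{for }x\le(j_0+1)\omega.\tag{13}$$

By (12), $\Pr(E_t^-)\ge\frac12G((j_0+1)\omega)$. On the other hand, splitting according to $\lfloor W'_t/\omega\rfloor$ and using (13),

$$\Pr(E_t^+)\le\sum_{j\ge0}p_j\,G(-(j+2)\omega)\le G((j_0+1)\omega)\sum_{j\ge0}p_je^{C_1(j+j_0+3)}.$$

For large $K$, (12) bounds the last sum by an absolute constant. This proves (11).

**Step 5: Conclusion.** Since $y_{t^*}\le-1$, we have $\Pr(E^+_{t^*})\ge1-e^{-2}>1/2$. Let $\tau$ be the first late round in which $E_t^+$ occurs. The events of different rounds are independent. So by (11), $\tau$ exists and $E_\tau^-$ occurs with probability at least $c_0/2$. Choose $K$ and $N_0$ to make (10) at most $c_0/4$.

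With probability at least $c_0/4$, the pruned set after round $\tau$ is then exactly $J\cup X$. This leaves $\kappa_T-u$ weights, so all later ballots are empty. The final deficit is

$$u\ge\frac{\varepsilon m}4\ge\frac{cd}{\log R\,\log\log R}.$$

Finally, $\bar v$ is below $1$ on $J$, equals a constant in $[4,5.5]$ on $X$, and is at least $6.5$ elsewhere. The optimal $\kappa_T$-sparse supports therefore consist of the complement of $J\cup X$ and any $u$ weights of $X$. On the event above, the Local variant has excess loss at least $8u$.

If $\|e_t\|_\infty\le1/8$ throughout, the Global variant removes $J$ and then $m-u$ weights of $X$. Its support is optimal, and its excess loss is at most $\frac12\|e_{T+1}\|^2$. By (7), this has expectation at most $Cd/N$. The complementary event has probability at most $CTe^{-cN}$, and the excess loss is always at most $Cd$. ∎

## Appendix C: Proof of Proposition 4

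Let $p_\alpha$ be the tail function of class $\alpha$, and let $M(p)=\Pr(\mathrm{Bin}(N,p)\ge N/2)$. By induction on $t$ and the Glivenko–Cantelli theorem, the class sizes in $A_t$, divided by $d$, converge to limits $\mu_t(\alpha)$. The clients' thresholds converge to a common value $\tau_t$. These limits satisfy

$$\sum_\alpha\mu_t(\alpha)p_\alpha(\tau_t)=\min\Big\{1-s_t,\sum_\alpha\mu_t(\alpha)\Big\},\qquad\mu_{t+1}(\alpha)=\mu_t(\alpha)M(p_\alpha(\tau_t)),$$

where $\tau_0=0$ and $\mu_0=\mu_1$.

Let $\Psi_t$ be the $\mu_t$-mass of the classes with $p_\alpha(\tau_t)<1/2$, so that $\Psi_0=0$. Since $M(p)\ge p$ for $p\ge1/2$, the limit of $(|D_t|-b_t)/d$ is at most $\Psi_t/2$.

If $\tau_{t+1}\le\tau_t$, then $\Psi_{t+1}\le\Psi_t$. Otherwise, write $p=p_\alpha(\tau_t)$ and $p'=p_\alpha(\tau_{t+1})\le p$. Subtracting the two budget equations gives

$$\sum_\alpha\mu_t(\alpha)\big(p-p'M(p)\big)\le s_{t+1}-s_t.$$

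All terms are nonnegative, so

$$\Psi_{t+1}\le(s_{t+1}-s_t)\sup_{p'\le p,\ p'<1/2}\frac{M(p)}{p-p'M(p)}.$$

For $p<1/2$, we have $M(p)\le\min\{2p,3/4\}$, and the ratio is at most $8$. For $p\ge1/2$, the ratio is at most

$$\frac{2}{(2p-1)+(1-M(p))}.$$

Fix $y\in(0,1)$. If $2p-1\le y\sqrt{\log N/N}$, Berry–Esseen gives $1-M(p)\ge N^{-y^2/2-o(1)}$. Hence, for large $N$, the denominator is always at least $y\sqrt{\log N/N}$. The supremum is thus at most $(2+o(1))\sqrt{N/\log N}$, and induction on $t$ completes the proof. ∎
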